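\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asmp}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\fn}[1]{\lVert #1\rVert_F}

\title{A Short Convergence Proof for Expectile Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expectile matrix factorization fits a low-rank matrix to linear measurements under an asymmetric squared loss. The main theorem of Zhu, Niu, Kong and Li states that, for noiseless measurements with a small restricted isometry constant, alternating minimization converges geometrically to the true matrix. We give a self-contained proof of about one page. It follows only the value of the loss, and it compares each update with one explicit competitor by means of a pseudoinverse identity and convexity. The proof needs a weaker isometry condition than the original statement and allows the rank to be overestimated. Three small examples settle how that statement has to be read, and show that our rate has the optimal order in the ratio of the weights.
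\end{abstract}

\section{Introduction}

Many estimation problems ask for a matrix $M^*\in\R^{m\times n}$ of rank at most $k$, given linear measurements $b=\A(M^*)$. A common method writes the unknown as $XY^\T$ and minimizes a loss over the two factors in turn. For the squared loss, Jain, Netrapalli and Sanghavi \cite{jns} proved geometric convergence under the restricted isometry property (RIP), by treating the iteration as a perturbed power method. Zhao, Wang and Liu \cite{zwl} obtained a guarantee of the same kind by comparing each update with an oracle update that knows the other factor.

To handle skewed data, Zhu, Niu, Kong and Li \cite{emf} introduced \emph{expectile matrix factorization} (EMF), which uses the asymmetric squared loss of Newey and Powell \cite{np}. Their main theorem extends geometric convergence to this loss. Their argument, the only one we know for this theorem, adapts \cite{zwl}. It has nine lemmas, three of them imported, and it tracks the distance between the computed and the true factors through Hessian inversions and QR decompositions.

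However, these analyses rely on the measurements nearly preserving orthogonality, and unequal weights destroy that property. In the proof of the divergence bound in \cite{emf} (Lemma~7 of the arXiv version), a sum $\sum_i w_iu_iv_i$ with $w_i\le w_+$ is bounded by $w_+\sum_i u_iv_i$. This step is not valid, because the products $u_iv_i$ can be negative.

In this paper, we prove the theorem without estimating the factors at all. Let $M$ be the current product, let $E=M^*-M$, and let $P$ and $Q$ project onto the column and row spaces of $M$. Then
\begin{equation}\label{eq:split}
E=EQ+PE(I-Q)+(I-P)E(I-Q).
\end{equation}
Suppose that the right factor has just been optimized. The next update is free to move along the first term. The loss has zero derivative along the second term. The third term has norm $O(\fn{E}^2)$. Since the loss is convex and vanishes at $M+E$, a step along $EQ$ removes a fixed fraction of it.

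Our contributions are as follows. \emph{First}, we turn this observation into a complete proof with two short lemmas, one for an update and one for the initialization. Beyond elementary linear algebra and convexity, it uses only the fact that a truncated SVD is a best low-rank approximation. \emph{Second}, with $\gamma$ the ratio of the smallest to the largest weight, we relax the required RIP constant from order $\gamma^2/k$ to order $\gamma/\sqrt{k}$. \emph{Third}, we show by examples that three stronger readings of the statements in \cite{emf} are false.

Several ingredients come from earlier work. Oseledets, Rakhuba and Uschmajew \cite{oru} describe alternating minimization in terms of the row and column spaces of the product. The quadratic size of the last term in \eqref{eq:split} is central to the analysis of Riemannian methods by Wei, Cai, Chan and Leung \cite{wccl}, and a related exact formula for that term appears in \cite{risro}. Our initialization bound is a standard one for hard thresholding \cite{jmd,wccl}. Bounding an exact block update by a trial step is also standard \cite{bt}.

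The closest arguments are local ones for general losses. Olikier, Uschmajew and Vandereycken \cite{ouv} obtain asymptotic linear rates for alternating minimization of smooth, strongly convex losses by comparison with a projected gradient step. Liu et al.\ \cite{apgd} prove that an alternating preconditioned gradient method contracts the loss near $M^*$ under restricted convexity and smoothness, even when the rank is overestimated. Bi, Zhang and Lavaei \cite{bzl} prove local Polyak--{\L}ojasiewicz inequalities for the factored problem. We share their strategy of following the loss. Our simplification is to take the trial step along $EQ$ instead of a gradient. One application of convexity then gives the slope, and we need no lower bound on a gradient norm, no angles between subspaces, and no control of the singular values of the iterates.

\medskip
\noindent\textbf{Notation}: We write $\ip{A,B}=\mathrm{tr}(A^\T B)$ and $\fn{A}^2=\ip{A,A}$. The standard basis vectors, in any dimension, are $e_1,e_2,\ldots$. Throughout, $M^*$ is nonzero and has rank at most $k\le\min(m,n)$, and $\sigma$ is its smallest nonzero singular value. Its pseudoinverse $M^{*\dagger}$ has spectral norm $1/\sigma$ and satisfies $M^*M^{*\dagger}M^*=M^*$.

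\section{Expectile Matrix Factorization}

Let $\A(Z)=(\ip{A_i,Z})_{i=1}^p$, and suppose that $b=\A(M^*)$ is observed without noise. Fix $0<w_-\le w_+$ and put $\gamma=w_-/w_+$. Given weights $\alpha_i,\beta_i\in[w_-,w_+]$, define
\begin{equation}\label{eq:loss}
f(M)=\sum_{i=1}^p\rho_i\big(b_i-\ip{A_i,M}\big),
\qquad
\rho_i(r)=\begin{cases}\alpha_ir^2,&r\ge0,\\ \beta_ir^2,&r<0.\end{cases}
\end{equation}
The task is to minimize $f(XY^\T)$ over $X\in\R^{m\times k}$ and $Y\in\R^{n\times k}$.

Both problems studied in \cite{emf} have this form. \emph{Weighted matrix factorization} is the case $\alpha_i=\beta_i=w_i$. \emph{EMF at level $\omega\in(0,1)$} is the case $\alpha_i=\omega$ and $\beta_i=1-\omega$, for which we take $w_-=\min(\omega,1-\omega)$ and $w_+=\max(\omega,1-\omega)$. In EMF the weight of a residual changes when its sign does, but the function $f$ stays the same throughout the run. The proof rests on this fact.

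\section{Algorithm and Theoretical Results}

Algorithm~\ref{alg} is the algorithm of \cite{emf}, written for the loss \eqref{eq:loss}. Here $\mathtt{SVD}_k$ returns $k$ leading singular triples, and $\mathtt{QR}$ returns $k$ orthonormal columns whose span contains the columns of its argument. Ties may be broken in any way.

\begin{algorithm}[ht]
\caption{Alternating minimization with spectral initialization \cite{emf}.}
\label{alg}
\begin{algorithmic}[1]
\State $(\bar X^{(0)},D^{(0)},\bar Y^{(0)})\gets\mathtt{SVD}_k(S)$, where $S=\sum_i b_iA_i$
\For{$t=0,\ldots,T-1$}
\State $Y^{(t+0.5)}\gets\arg\min_Y f(\bar X^{(t)}Y^\T)$;\quad $\bar Y^{(t+1)}\gets\mathtt{QR}(Y^{(t+0.5)})$
\State $X^{(t+0.5)}\gets\arg\min_X f(X\bar Y^{(t+1)\T})$;\quad $\bar X^{(t+1)}\gets\mathtt{QR}(X^{(t+0.5)})$
\EndFor
\State \Return $M^{(T)}=X^{(T-0.5)}\bar Y^{(T)\T}$
\end{algorithmic}
\end{algorithm}

The measurements are subject to the usual condition.

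\begin{asmp}[$2k$-RIP]\label{rip}
For some $\delta=\delta_{2k}\in[0,1)$, every $Z\in\R^{m\times n}$ of rank at most $2k$ satisfies
\[
(1-\delta)\fn{Z}^2\le\lVert\A(Z)\rVert_2^2\le(1+\delta)\fn{Z}^2 .
\]
\end{asmp}

We first state an explicit error bound for every loss of the form \eqref{eq:loss}. Its proof follows the references.

\begin{thm}\label{thm:general}
Suppose that Assumption~\ref{rip} holds with $\delta\fn{M^*}\le\gamma\sigma/5$. Then, for every $T\ge1$, the output of Algorithm~\ref{alg} satisfies
\[
\fn{M^{(T)}-M^*}\le\frac{3\delta\fn{M^*}}{\sqrt\gamma}\Big(1-\frac{\gamma}{24}\Big)^T .
\]
\end{thm}

The next statement follows by substitution. For weighted matrix factorization it is Theorem~1 of \cite{emf}. For EMF it is their main result, Theorem~2.

\begin{thm}[Exact recovery by Algorithm~\ref{alg}]\label{thm:main}
Suppose that the nonzero singular values of $M^*$ lie in $[\Sigma_{\min},\Sigma_{\max}]$, where $\Sigma_{\min}>0$, and put $C_1=\Sigma_{\min}/(5\Sigma_{\max})$. Suppose that Assumption~\ref{rip} holds with $\delta\le C_1\gamma^2/k$. Then, for every $\varepsilon>0$, we have $\fn{M^{(T)}-M^*}\le\varepsilon$ for all positive integers
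\[
T\ge\frac{24}{\gamma}\Big(\log\frac{\Sigma_{\min}}{\varepsilon}+\log\gamma\Big).
\]
In particular, this holds for EMF at every level $\omega\in(0,1)$, with $\gamma=\omega/(1-\omega)$ if $\omega\le1/2$ and $\gamma=(1-\omega)/\omega$ otherwise.
\end{thm}

Since $\fn{M^*}\le\sqrt k\,\Sigma_{\max}$, Theorem~\ref{thm:general} already gives geometric convergence under the weaker condition $\delta\le C_1\gamma/\sqrt k$.

Three points in the wording of \cite{emf} need interpretation. In each case, the next section shows that the reading we do not prove is false.

\begin{enumerate}
\item \emph{The iteration count.} It is written there as $O(\log(C/\varepsilon)+\log\gamma)$, with the weight bounds regarded as constants. Our implied constant is $24/\gamma$. The appendix of \cite{emf} asserts a contraction factor that does not depend on the weights, but a constant of order $1/\gamma$ is necessary (Proposition~\ref{prop:rate}).

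\item \emph{The RIP threshold.} For $\omega\le1/2$, Theorem~2 of \cite{emf} prints the condition $\delta\le C_3\gamma^{-2}/k$, although it is deduced from their Theorem~1, which has $\gamma^2$. If $C_3$ may depend on $\omega$, then Theorem~\ref{thm:main} gives the printed version with $C_3=C_1\gamma^4$. No $C_3$ independent of $\omega$ works (Proposition~\ref{prop:ratio}).

\item \emph{Changing weights.} We cover fixed weights and weights determined by the signs of the residuals, which is all that EMF involves. The discussion in \cite{emf} also suggests that the weights may be reset arbitrarily within $[w_-,w_+]$ at each iteration. Then convergence can fail (Proposition~\ref{prop:cycle}).
\end{enumerate}

\section{Examples}

The proofs of Theorems~\ref{thm:general} and~\ref{thm:main} do not use this section. In all three examples, $k=1$ and $M^*=e_1e_1^\T$. We specify a measurement by the functional $Z\mapsto\ip{A_i,Z}$, and we write $\rho$ for the common function $\rho_i$ of EMF.

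\subsection{An Example with Slow Convergence}

\begin{prop}\label{prop:rate}
Let $0<\omega\le1/8$. There are instances of EMF at level $\omega$ with arbitrarily small $\delta$ for which $\fn{M^{(T)}-M^*}\ge c\,e^{-16\gamma T}$ for all $T\ge1$, where $c>0$ does not depend on $T$.
\end{prop}

\begin{proof}
For small $\eta>0$, measure $2\times2$ matrices by the five functionals
\[
Z_{11}+\eta(Z_{12}+Z_{21}),\qquad Z_{22},\qquad -\frac{Z_{12}+Z_{21}}{\sqrt2},\qquad \pm\frac{Z_{12}-Z_{21}}2 .
\]
At $\eta=0$ they form an isometry, so we may take $\delta=O(\eta)$. The matrix $S=\left(\begin{smallmatrix}1&\eta\\ \eta&0\end{smallmatrix}\right)$ has leading singular vector proportional to $(1,a_0)^\T$, with $0<a_0<\eta$.

Suppose that the left factor is proportional to $(1,a)^\T$ with $0<a\le\eta$. Parametrize the candidates for the next product as $M=(1,a)^\T(1+au,\;av)$, with $(u,v)\in\R^2$. Since $\rho(r)+\rho(-r)=r^2$,
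\[
\frac{f(M)}{a^2}=\rho\big(-u-\eta(v+1+au)\big)+\rho(-av)+\tfrac12\rho(v+1+au)+\tfrac14(v-1-au)^2 .
\]
The right side is convex in $(u,v)$. As $(a,\eta)\to(0,0)$, it converges locally uniformly to $\rho(-u)+\frac12\rho(v+1)+\frac14(v-1)^2$. This limit has the unique minimizer $(0,q)$, where
\[
q=\frac{1-2\omega}{1+2\omega}\in(1-4\omega,1).
\]
By convexity, the minimizers converge to $(0,q)$. The new right factor is proportional to $(1,a')^\T$ with $a'=av/(1+au)$. Hence, if $\eta$ is small enough, then for all $0<a\le\eta$ we have $1+au\ge1/2$ and $(1-4\omega)a\le a'\le a$.

The loss is invariant under transposition, so the same holds for updates of the left factor. By induction, $M^{(T)}_{21}\ge\frac12a_0(1-4\omega)^{2T}$. Finally, $1-4\omega\ge e^{-8\omega}\ge e^{-8\gamma}$.
\end{proof}

\subsection{An Example with a Large RIP Constant}

For fixed $C_3>0$ and $k=1$, the condition $\delta\le C_3\gamma^{-2}/k$ admits every $\delta<1$ once $\omega$ is small. The following instance shows that this is too weak.

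\begin{prop}\label{prop:ratio}
There is a map $\A$ satisfying Assumption~\ref{rip} for which Algorithm~\ref{alg} fails to converge to $M^*$ at every level $\omega$.
\end{prop}

\begin{proof}
Measure $2\times2$ matrices by $\frac12Z_{11}+Z_{22}$, $\frac12Z_{22}$, $Z_{12}$ and $Z_{21}$. The quadratic form $\lVert\A(Z)\rVert_2^2$ has eigenvalues $1$, $1$ and $(3\pm2\sqrt2)/4$. They all lie in $(0,2)$, so Assumption~\ref{rip} holds. Since $S=\mathrm{diag}(1/4,1/2)$, the algorithm starts from $\pm e_2$. The loss at $e_2(u,v)$, and also at its transpose, is $\rho(\frac12-v)+\rho(-\frac v2)+\rho(-u)$. Its minimizer has $u=0$ and $v>0$. Every iterate is therefore a positive multiple of $e_2e_2^\T$.
\end{proof}

\subsection{An Example with Arbitrarily Changing Weights}

\begin{prop}\label{prop:cycle}
There are constants $0<w_-<w_+$ with $w_-+w_+=1$, and instances with arbitrarily small $\delta$, with the following property. If weighted matrix factorization switches between two suitable weight vectors in $[w_-,w_+]^p$ after each full iteration, then the outputs of Algorithm~\ref{alg} alternate between two distinct matrices.
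\end{prop}

\begin{proof}
We use $3\times2$ matrices. For $0<\eta\le1/2$, let $x_1=(1,\eta,0)^\T$, $x_2=(1,0,\eta)^\T$ and $y=(1,\eta)^\T$. Let $(z_0,\ldots,z_5)$ be the coordinates of $Z$ in the basis
\[
x_1y^\T,\quad x_1e_2^\T,\quad e_2y^\T,\quad e_3y^\T,\quad e_2e_2^\T,\quad e_3e_2^\T ,
\]
and define $h_1(Z)=z_0^2+z_1^2+z_2^2+(z_3-z_1+2z_2)^2+z_4^2+z_5^2$. The matrices $x_1y^\T-M^*$ and $x_2y^\T-M^*$ have coordinates
\[
(0,\eta,\eta,0,-\eta^2,0)\qquad\text{and}\qquad(0,\eta,0,\eta,-\eta^2,0).
\]
With the left factor fixed at $x_1$, the free coordinates are $z_0,z_1$, and the first point is the unique minimizer of $h_1$. With the right factor fixed at $y$, the free coordinates are $z_0,z_2,z_3$, and the second point is the unique minimizer. Thus one iteration for the loss $h_1(M-M^*)$ leads from $x_1$ to the output $x_2y^\T$. Let $h_2$ be $h_1$ composed with the exchange of rows $2$ and $3$. By symmetry, one iteration for $h_2(M-M^*)$ leads from $x_2$ to $x_1y^\T$.

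It remains to realize both losses by weights. Put $g(Z)=\fn{Z}^2+2\eta Z_{11}Z_{21}$. The forms $g,h_1,h_2$ are positive definite and continuous in $\eta$ on the compact interval $[0,1/2]$. Choosing first $c$ and then $\lambda$ large, independently of $\eta$, makes the three forms
\[
g_1=(ch_1-g)/\lambda,\qquad g_2=(ch_2-g)/\lambda,\qquad g_0=g-g_1-g_2
\]
positive semidefinite. Write each as a sum of squares of linear functionals, and take all these functionals as the measurements. Then $\lVert\A(Z)\rVert_2^2=g(Z)$, so Assumption~\ref{rip} holds with $\delta=\eta$, and $S=x_1e_1^\T$. The algorithm therefore starts from a multiple of $x_1$. For $j=1,2$, give weight $1+\lambda$ to the functionals of $g_j$ and weight $1$ to the others. The weighted form is $g+\lambda g_j=ch_j$. Dividing all weights by $2+\lambda$ gives $w_-+w_+=1$.
\end{proof}

\section{Concluding Remarks}

We have proved the recovery theorem for expectile matrix factorization by comparing each update with a step toward $M^*$ inside the current row or column space. Near-preservation of inner products is needed only for the initialization, which does not involve the weights. After that, it is enough that one fixed convex loss satisfies quadratic bounds in low-rank directions. The examples show that the loss cannot be reweighted freely during the run, and that the factor $w_+/w_-$ in the iteration count cannot be removed.

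\begin{thebibliography}{99}

\bibitem{bt} A. Beck and L. Tetruashvili. On the convergence of block coordinate descent type methods. \emph{SIAM Journal on Optimization} 23(4), 2013.

\bibitem{bzl} Y. Bi, H. Zhang and J. Lavaei. Local and global linear convergence of general low-rank matrix recovery problems. arXiv:2104.13348.

\bibitem{jmd} P. Jain, R. Meka and I. S. Dhillon. Guaranteed rank minimization via singular value projection. In \emph{NIPS}, 2010.

\bibitem{jns} P. Jain, P. Netrapalli and S. Sanghavi. Low-rank matrix completion using alternating minimization. In \emph{STOC}, 2013. arXiv:1212.0467.

\bibitem{apgd} Z. Liu, Z. Han, Y. Tang, S. Tang and Y. Wang. Efficient over-parameterized matrix sensing from noisy measurements via alternating preconditioned gradient descent. arXiv:2502.00463.

\bibitem{risro} Y. Luo, W. Huang, X. Li and A. R. Zhang. Recursive importance sketching for rank constrained least squares: Algorithms and high-order convergence. arXiv:2011.08360.

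\bibitem{np} W. K. Newey and J. L. Powell. Asymmetric least squares estimation and testing. \emph{Econometrica} 55(4), 1987.

\bibitem{ouv} G. Olikier, A. Uschmajew and B. Vandereycken. Gauss--Southwell type descent methods for low-rank matrix optimization. arXiv:2306.00897.

\bibitem{oru} I. V. Oseledets, M. V. Rakhuba and A. Uschmajew. Alternating least squares as moving subspace correction. arXiv:1709.07286.

\bibitem{wccl} K. Wei, J.-F. Cai, T. F. Chan and S. Leung. Guarantees of Riemannian optimization for low rank matrix recovery. arXiv:1511.01562.

\bibitem{zwl} T. Zhao, Z. Wang and H. Liu. A nonconvex optimization framework for low rank matrix estimation. In \emph{NIPS}, 2015.

\bibitem{emf} R. Zhu, D. Niu, L. Kong and Z. Li. Expectile matrix factorization for skewed data analysis. In \emph{AAAI}, 2017. arXiv:1606.01984.

\end{thebibliography}

\appendix

\section{Preliminaries}

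Put $\mu=w_-(1-\delta)$ and $L=w_+(1+\delta)$. Each derivative $\rho_i'$ is continuous and piecewise linear, with slopes in $[2w_-,2w_+]$. Hence $f$ is convex and differentiable, and $\rho_i(r+s)\le\rho_i(r)+\rho_i'(r)s+w_+s^2$. Also $w_-r^2\le\rho_i(r)\le w_+r^2$. We sum these inequalities over $i$ and apply Assumption~\ref{rip}. For every $M$, and every $Z$ of rank at most $2k$, this gives
\begin{gather}
\mu\fn{Z}^2\le f(M^*-Z)\le L\fn{Z}^2,\label{eq:growth}\\
f(M+Z)\le f(M)+\ip{\nabla f(M),Z}+L\fn{Z}^2.\label{eq:smooth}
\end{gather}
By \eqref{eq:growth}, $f$ is coercive on the matrices of rank at most $k$, so the minima in Algorithm~\ref{alg} are attained.

\section{Proofs}

\subsection{Roadmap}

The first lemma says that an update reduces a small loss by a fixed factor. The second implies that the loss is small from the start.

\begin{lem}\label{lem:step}
Let $M$ have rank at most $k$, and let $P$ and $Q$ be the orthogonal projections onto its column and row spaces. Suppose that $M$ minimizes $f$ among the matrices of the form $PZ$, and that $f(M)\le\mu^2\sigma^2/(2L)$. Then
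\[
\min_Z f(ZQ)\le\Big(1-\frac{\mu}{16L}\Big)f(M).
\]
The same holds with the roles of $PZ$ and $ZQ$ exchanged.
\end{lem}

\begin{lem}\label{lem:init}
The matrix $M_0=\bar X^{(0)}D^{(0)}\bar Y^{(0)\T}$ satisfies $\fn{M^*-M_0}\le2\delta\fn{M^*}$.
\end{lem}

\subsection{Proof of Lemma~\ref{lem:step}}

Let $E=M^*-M$, $R=(I-P)E(I-Q)$ and $G=\nabla f(M)$. The matrices $E$, $EQ$ and $R$ have rank at most $2k$, and $\fn{E}^2\le f(M)/\mu$ by \eqref{eq:growth}.

Since $(I-P)M^*=(I-P)E$ and $M^*(I-Q)=E(I-Q)$, we have
\[
R=(I-P)\,M^*M^{*\dagger}M^*\,(I-Q)=(I-P)\,EM^{*\dagger}E\,(I-Q).
\]
Thus $\fn{R}\le\fn{E}^2/\sigma\le f(M)/(\mu\sigma)$. By \eqref{eq:growth} and the bound on $f(M)$,
\[
f(M^*-R)\le\frac{L\,f(M)^2}{\mu^2\sigma^2}\le\frac{f(M)}2 .
\]
The optimality of $M$ gives $\ip{G,PZ}=0$ for all $Z$. Since $E-R=EQ+PE(I-Q)$ and $M+(E-R)=M^*-R$, convexity yields
\[
\ip{G,EQ}=\ip{G,E-R}\le f(M^*-R)-f(M)\le-\frac{f(M)}2 .
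\]
For $s\ge0$, consider the competitor $M+sEQ=(M+sE)Q$. By \eqref{eq:smooth} and $\fn{EQ}\le\fn{E}$,
\[
f(M+sEQ)\le\Big(1-\frac s2+\frac{Ls^2}{\mu}\Big)f(M).
\]
Taking $s=\mu/(4L)$ proves the first claim. The second follows by transposing all matrices. \qed

\subsection{Proof of Lemma~\ref{lem:init}}

Let $E=M^*-M_0$. Since $M_0$ is a best approximation of $S$ of rank at most $k$, we have $\fn{(S-M^*)+E}^2\le\fn{S-M^*}^2$. Expanding the square gives
\[
\fn{E}^2\le2\ip{M^*-S,E}=2B(M^*,E),\qquad\text{where } B(U,V)=\ip{U,V}-\ip{\A(U),\A(V)}.
\]
Every matrix in the span of $M^*$ and $M_0$ has rank at most $2k$. By Assumption~\ref{rip}, the symmetric bilinear form $B$ restricted to this span has its eigenvalues in $[-\delta,\delta]$. Hence $B(M^*,E)\le\delta\fn{M^*}\fn{E}$, and the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Let $M_{2t+1}=\bar X^{(t)}Y^{(t+0.5)\T}$ and $M_{2t+2}=X^{(t+0.5)}\bar Y^{(t+1)\T}$ be the successive products, so that $M^{(T)}=M_{2T}$. For $j=2t+1$, the matrix $M_j$ minimizes $f$ among all matrices with columns in the span of $\bar X^{(t)}$. That span contains the columns of both $M_{j-1}$ and $M_j$. For even $j\ge2$, the corresponding statement holds for rows. In particular, $f(M_j)$ is nonincreasing in $j\ge0$.

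The hypothesis implies $\delta\le1/5$, so $\mu/L\ge2\gamma/3$. By \eqref{eq:growth} and Lemma~\ref{lem:init}, every $j$ satisfies
\[
f(M_j)\le f(M_0)\le4L\delta^2\fn{M^*}^2\le\frac{4}{25}L\gamma^2\sigma^2\le\frac{9}{25}\cdot\frac{\mu^2\sigma^2}{L}\le\frac{\mu^2\sigma^2}{2L}.
\]
Now let $j\ge1$, and let $P,Q$ be the projections associated with $M_j$. If $j$ is odd, then $M_j$ is optimal among the matrices $PZ$, and $M_{j+1}$ is at least as good as every matrix $ZQ$. If $j$ is even, the roles are exchanged. In both cases Lemma~\ref{lem:step} gives $f(M_{j+1})\le(1-\gamma/24)f(M_j)$. Therefore
\[
\fn{M^{(T)}-M^*}^2\le\frac{f(M_{2T})}{\mu}\le\frac{4L}{\mu}\,\delta^2\fn{M^*}^2\Big(1-\frac\gamma{24}\Big)^{2T-1}\le\frac{9\delta^2\fn{M^*}^2}{\gamma}\Big(1-\frac\gamma{24}\Big)^{2T},
\]
where the last step uses $4L/\mu\le6/\gamma$ and $1-\gamma/24\ge2/3$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

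Since $\fn{M^*}\le\sqrt k\,\Sigma_{\max}$, we have $\delta\fn{M^*}\le\gamma^2\Sigma_{\min}/5\le\gamma\sigma/5$. Theorem~\ref{thm:general} then gives
\[
\fn{M^{(T)}-M^*}\le\tfrac35\gamma^{3/2}\,\Sigma_{\min}\,e^{-\gamma T/24}\le\gamma\,\Sigma_{\min}\,e^{-\gamma T/24},
\]
which is at most $\varepsilon$ for the stated values of $T$. \qed

\end{document}
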